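# For 1 ≤ p < 2, Learning ℓ_p Pseudo-Metrics with Any Constant Margin Is as Hard as Refuting Random XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online and batch learning of pseudo-metrics $\|W(\mathbf x-\mathbf x')\|_p$ over $\{0,1\}^n$, with polynomially bounded $W$, from pairs labeled similar or dissimilar. For $p=2$ the problem is solved efficiently by the POLA algorithm. Assuming that random $K$-XOR formulas are hard to refute, we prove that there is no efficient learner for any $1\le p<2$. This holds even if the labels are noiseless, the learner may use any hypothesis, and dissimilar pairs are farther apart than similar pairs by an arbitrarily large constant factor. Under a stronger, low-noise form of the assumption, the factor can be any $2^{o(\sqrt{\log n})}$. With no assumption, large-margin kernel methods and statistical query algorithms have superpolynomial complexity at every factor $n^{o(1)}$. In contrast, a learner with unlimited time makes $O(n\log n)$ mistakes at any constant factor. The lower bounds rest on a new construction: a polynomial in $K$ Boolean variables, of degree an arbitrarily small fraction of $K$, with all but an exponentially small part of its $L_p$ mass on the points of even parity.

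## 1. Introduction

A common way to learn a distance function is to transform the instances by a linear map $W$ and measure distances in the image. Starting with Xing et al. (2003), most work has measured them in the Euclidean norm, so that the squared distance is a quadratic form (Davis et al., 2007; Bellet et al., 2013). For this class Shalev-Shwartz et al. (2004) gave an efficient online algorithm, POLA, along with a mistake bound, a batch version, and a kernel version for data that no quadratic form explains.

We ask whether the Euclidean norm is only a convenience. The first alternative that comes to mind is the Manhattan norm. Existing theory gives little reason to prefer one to the other. Sample complexity bounds are known for quadratic forms (Verma & Branson, 2015), and for embeddings of finite sets they are nearly the same in $\ell_1$ and $\ell_2$ (Alon et al., 2024). Both norms admit short sketches (Indyk, 2006). One might therefore expect that an $\ell_1$ pseudo-metric can be learned efficiently, perhaps by POLA with a good kernel, at least when dissimilar pairs are a thousand times farther apart than similar ones.

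We show that this expectation fails for every $1\le p<2$, under the random $K$-XOR assumption of Daniely (2016). No constant separation factor allows efficient online learning, or batch learning with an inverse polynomial advantage over guessing. A low-noise form of the assumption extends this to factors $2^{o(\sqrt{\log n})}$. For kernels and statistical queries we obtain unconditional bounds at every factor $n^{o(1)}$. The obstacle is computational, since $O(n\log n)$ mistakes suffice with unlimited time. Thus, under the assumption, $p=2$ is the only exponent in $[1,2]$ for which even a coarse approximation of the pseudo-metric can be learned efficiently.

Our reduction follows the method of Daniely et al. (2014) and is closest to that of Daniely (2016). He encodes parity by a low-degree polynomial that is correct on most points. The remaining points become label errors, so his result concerns agnostic learning, as does the lower bound of Goel et al. (2017) for a rectified linear unit. A norm cannot ignore a few points where the polynomial is huge, so we need control in $L_p$. Li et al. (2021) used the high-degree Fourier coefficients of $|z_1+\dots+z_K|^p$ to prove sketching lower bounds. That effect vanishes as $K$ grows, and it yields only factors close to one. Bhattiprolu (2026) studies the hardness of computing the distortion of a given subspace of $\ell_1$, a different problem from predicting labels. We know of no earlier lower bound for our problem at a constant factor.

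The main work is to construct the polynomial. We use analytic families of Fourier multipliers, a standard tool for inequalities on the cube (Eskenazis & Ivanisvili, 2020). The closest construction we know is a recent counterexample to the heat smoothing conjecture (arXiv:2612.36345), which also iterates a gain in degree that exists only for $p<2$. We must preserve the parity of the input exactly throughout the iteration, and we do so with a folding operation.

Sec. 2 defines the learning problem and the assumption. Sec. 3 constructs the polynomial. In Sec. 4 we prove hardness of online learning. Sec. 5 gives the unconditional bounds, and Sec. 6 treats batch learning. Sec. 7 gives the mistake bound for unlimited time.

## 2. Problem Setting

The instance space is $\{0,1\}^n$, with $n\ge2$. For a fixed $p\in[1,2]$ we consider the pseudo-metrics
$$d_W(\mathbf x,\mathbf x')=\|W(\mathbf x-\mathbf x')\|_p ,$$
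where $W$ is a real matrix with $n$ columns and any finite number of rows. We call $W$ *admissible* if each column has $\ell_p$ norm at most $n$. This restriction excludes difficulties caused by scale alone.

An example is a triple $(\mathbf x,\mathbf x',y)$, where $y=+1$ means similar and $y=-1$ means dissimilar. We identify a pair with its difference $\mathbf v\in\{-1,0,1\}^n$. An example is *consistent* with $W$ at *margin* $\Gamma>1$ if
$$y=+1\ \Rightarrow\ \|W\mathbf v\|_p\le1,\qquad y=-1\ \Rightarrow\ \|W\mathbf v\|_p\ge\Gamma .$$
A larger margin makes learning easier.

Learners may be randomized and may use any hypothesis. An online learner is *efficient* for margin $\Gamma=\Gamma(n)$ if two conditions hold. Its running time is polynomial in $n$ and the number of rounds. For some integer $a$, its expected number of mistakes is at most $n^a$ on every sequence consistent with an admissible matrix.

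For $p=2$ and $\Gamma=1+\epsilon\le2$, take $A^\star=2W^tW/(\Gamma^2-1)$ and $b^\star=(\Gamma^2+1)/(\Gamma^2-1)$. Thm. 1 of Shalev-Shwartz et al. (2004) then bounds the mistakes of POLA by $O(n^8/\epsilon^2)$. For $p<2$, every $d_W$ is within a factor $n^{1/p-1/2}$ of a quadratic pseudo-metric (Lewis, 1978). Hence POLA is efficient at margin $2n^{1/p-1/2}$.

A *$K$-XOR formula* on $r$ variables is a list of $m$ constraints $(\mathbf i,b)\in[r]^K\times\{\pm1\}$. An assignment $s\in\{\pm1\}^r$ satisfies $(\mathbf i,b)$ if $\prod_j s_{i_j}=b$. In a *random* formula the constraints are independent, and each has $K$ distinct uniformly chosen variables and an independent uniform sign. A formula is *$\eta$-satisfiable* if some assignment violates at most an $\eta$ fraction of its constraints.

An *$\eta$-refuter* is a randomized algorithm whose running time is polynomial in the size of the formula. It must answer "non-random" with probability at least $3/4$ on every $\eta$-satisfiable formula, and "random" with probability $1-o(1)$ on a random formula. Asymptotic statements are for $r\to\infty$, and $\log$ is to base two.

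**Assumption** *There are constants $\alpha>0$ and $0<\eta<1/2$ such that no $\eta$-refuter exists for $K=\lceil\log r\rceil$ and $m=\lceil r^{\alpha K}\rceil$.*

This is a special case of Assumption 1.2 of Daniely (2016). For fixed $K$, known algorithms need about $r^{K/2}$ constraints (Allen et al., 2015), and so does the sum-of-squares hierarchy (Schoenebeck, 2008). The *low-noise form* of the assumption is the stronger statement with $\eta=r^{-\gamma}$ for some constant $\gamma>0$. Applebaum et al. (2010) assume noise of this order for $K=3$. We need the low-noise form only for growing margins.

## 3. A Polynomial That Detects Parity

Let $\chi(z)=\prod_jz_j$ for $z\in\{\pm1\}^K$. Polynomials on the cube are multilinear. Norms and expectations of functions are taken under the uniform distribution.

**Theorem 1** *For every $1\le p<2$ and $0<\delta\le1$ there is $c>0$ such that, for all sufficiently large $K$, some real polynomial $P$ on $\{\pm1\}^K$ of degree at most $\delta K$ satisfies*
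$$\mathbb E\big[\,|P|^p\mid\chi=+1\big]=1,\qquad \mathbb E\big[\,|P|^p\mid\chi=-1\big]\le2^{-cK}.$$

For $p=2$ the two expectations are equal whenever the degree is below $K/2$, because $P^2$ is then orthogonal to $\chi$.

We will find a complex function $f$ with $f^2=\chi$ that is close in $L_p$ to a polynomial of low degree. The real part of $f$ is $\pm1$ on even points and $0$ on odd points. The obvious choice is $f=i^H$, where $H$ counts the negative coordinates, but its Fourier mass lies near degree $K/2$. We will modify $H$ repeatedly, keeping its parity, so that the degree needed to approximate $e^{i\omega H}$ decreases for many frequencies $\omega$ at once.

Fix an even integer $J$. Let $G=\mathbb Z_{2J}$ and $\Omega=\{\pi j/J:j\in\mathbb Z\}\subset\mathbb R/2\pi\mathbb Z$. The characters of $G$ are $e_\omega(h)=e^{i\omega h}$ for $\omega\in\Omega$, and we write $u=\sum_\omega\hat u(\omega)e_\omega$. A *height function* is a map $H:\{\pm1\}^K\to G$ with $(-1)^H=\chi$. A *cost* is a function $C:\Omega\to[0,\infty)$.

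We call $C$ *attainable* if for every $\epsilon>0$ there are $K\ge1$, a height function $H$ on $\{\pm1\}^K$, and complex polynomials $P_\omega$ such that
$$\deg P_\omega\le C(\omega)K\quad\text{and}\quad\|e_\omega\circ H-P_\omega\|_p\le\epsilon\qquad\text{for all }\omega\in\Omega .$$
Our goal is an attainable cost for which $C(\pi/2)$ is small.

### 3.1. Approximating Tensor Powers

Fix a cost $C$. A *word* is a function $e_{\omega_1}\otimes\dots\otimes e_{\omega_N}$ on $G^N$, and its cost is $\sum_jC(\omega_j)$. We say that $u:G\to\mathbb C$ *admits rate* $\rho$ if the $L_p$ distance from $u^{\otimes N}$ to the span of the words of cost at most $\rho N$ tends to zero as $N\to\infty$. For real $\tau$ define
$$u_\tau=\sum_\omega\hat u(\omega)e^{i\tau C(\omega)}e_\omega,\qquad\text{and let}\qquad \mu=\sum_\omega|\hat u(\omega)|^2C(\omega).$$
If $|u|=1$ everywhere, then $\|u_\tau\|_p\le\|u_\tau\|_2=1$. The next lemma turns a loss in this inequality into a rate below the mean cost $\mu$.

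**Lemma 2** *Let $|u|=1$ everywhere, $\beta\ge0$ and $0<\tau_0<\tau_1$. Suppose that $\|u_\tau\|_p\le e^{-\beta|\tau|}$ whenever $\tau_0\le|\tau|\le\tau_1$. Then $u$ admits every rate*
$$\rho>\mu-\frac{2\beta}{\pi}\ln\frac{\tau_1}{\tau_0}.\tag{1}$$

**Proof:** If $\beta>0$, choose $\beta'\in(0,\beta)$ for which Eq. (1) still holds. Otherwise let $\beta'=0$. For an integer $Q>\tau_1/\pi$, put
$$w(\omega)=\lceil QC(\omega)\rceil,\qquad U_\zeta=\sum_\omega\hat u(\omega)\zeta^{w(\omega)}e_\omega,\qquad \mu_Q=\sum_\omega|\hat u(\omega)|^2w(\omega)\le Q\mu+1 .$$
On $[-\pi,\pi]$ let $g(\theta)=\beta'Q/|\theta|$ if $\tau_0\le Q|\theta|\le\tau_1$, and $g(\theta)=0$ otherwise. As $Q\to\infty$, the function $U_{e^{i\tau/Q}}$ tends to $u_\tau$ uniformly for $|\tau|\le\tau_1$. Also $\|U_{e^{i\theta}}\|_p\le\|U_{e^{i\theta}}\|_2=1$. Hence, for large $Q$ and all $\theta\in[-\pi,\pi]$,
$$\ln\|U_{e^{i\theta}}\|_p\le-\theta^2g(\theta)\le-|1-e^{i\theta}|^2g(\theta).\tag{2}$$
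The mean of $g$ is $\bar g=(\beta'Q/\pi)\ln(\tau_1/\tau_0)$. We fix $Q$ so large that also $\mu_Q-2\bar g<Q\rho$.

Approximate $g$ from below in mean by an even continuous periodic function, apply the Weierstrass theorem, and subtract a small constant. This gives a real cosine polynomial $\psi(\theta)=\sum_{k\ge0}\psi_k\cos k\theta$ with $\psi<g$ everywhere and $\mu_Q-2\psi_0<Q\rho$. Choose $\rho'$ strictly between these last two numbers. Define
$$\kappa(\zeta)=2\psi_0(1-\zeta)-(1-\zeta)^2\sum_{k\ge1}\psi_k\zeta^{k-1},\qquad V_\zeta=e^{\kappa(\zeta)}U_\zeta .$$
Then $V_1=u$, $\kappa'(1)=-2\psi_0$, and $\operatorname{Re}\kappa(e^{i\theta})=|1-e^{i\theta}|^2\psi(\theta)$.

We claim that for some $\sigma>0$,
$$\|V_\zeta\|_p\le e^{\sigma\rho'}\qquad\text{whenever }|\zeta|=e^\sigma .\tag{3}$$
Consider the smooth function
$$\Phi(\sigma,\theta)=\ln\|V_{e^{\sigma+i\theta}}\|_2=\operatorname{Re}\kappa(e^{\sigma+i\theta})+\tfrac12\ln\sum_\omega|\hat u(\omega)|^2e^{2\sigma w(\omega)} .$$
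We have $\partial_\sigma\Phi(0,0)=\mu_Q-2\psi_0<\rho'$. Near $\theta=0$ we have $\psi<g=0$, so $\Phi(0,\theta)\le0$. Thus there is $\theta_0>0$ such that $\Phi(\sigma,\theta)\le\sigma\rho'$ for $0\le\sigma\le\theta_0$ and $|\theta|\le\theta_0$. Since $p\le2$, this proves Eq. (3) for these angles.

On the compact set $\theta_0\le|\theta|\le\pi$, Eq. (2) and $\psi<g$ give $\|V_{e^{i\theta}}\|_p<1$. By continuity, Eq. (3) holds there too for all small $\sigma$. This proves the claim.

Now expand the entire function $V_\zeta^{\otimes N}$ as $\sum_{j\ge0}\zeta^jY_j$. The series of $e^{N\kappa(\zeta)}$ has no negative powers, so $Y_j$ is a combination of words of cost at most $j/Q$. Cauchy's formula and Eq. (3) give $\|Y_j\|_p\le e^{\sigma(\rho'N-j)}$. Setting $\zeta=1$, we obtain
$$\Big\|u^{\otimes N}-\sum_{j\le Q\rho N}Y_j\Big\|_p\le\frac{e^{\sigma(\rho'-Q\rho)N}}{1-e^{-\sigma}}\longrightarrow0 .\qquad\blacksquare$$

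### 3.2. Folding the Cycle

For $h\in G$ let $|h|\in\{0,\dots,J\}$ be its distance from $0$ along the cycle. The *fold* $h\mapsto|h|$ preserves parity. It turns the character $e_\omega$ into two waves, of frequencies $\omega$ and $-\omega$, on the two halves of the cycle.

The two corners raise the mean cost by $O(1/J)$. However, the map $u\mapsto u_\tau$ moves the two waves in opposite directions and opens a gap between them. By Lemma 2, the gap lowers the rate by an amount of order $(\ln J)/J$, which dominates for large $J$. Let
$$\Delta=\Big(\frac2p-1\Big)\frac{\ln J}{8\pi J}.$$
This number is positive because $p<2$.

**Lemma 3** *For all $B\ge1$ and $\nu>0$ there is $J_0$ such that the following holds for $J\ge J_0$. Let $F:[0,1]\to[0,\infty)$ be smooth with $|F'|,|F''|\le B$, and let $C(\omega)=F(\sin^2(\omega/2))$. Then for each $\omega\in\Omega$, the function $u(h)=e^{i\omega|h|}$ admits every rate*
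$$\rho>C(\omega)+\frac BJ-\Delta\big(|C'(\omega)|-\nu\big).$$

**Proof:** We first bound $\mu$. The operator $Du(h)=\frac12u(h)-\frac14u(h+1)-\frac14u(h-1)$ satisfies $De_\xi=\sin^2(\xi/2)e_\xi$. Put $x=\sin^2(\omega/2)$. The function $Du-xu$ vanishes except at $h=0$ and $h=J$, where it equals $-\frac i2u(0)\sin\omega$ and $\frac i2u(J)\sin\omega$ respectively. Hence
$$\langle Du-xu,u\rangle=0,\qquad\|Du-xu\|_2^2\le\frac1{4J}.$$
So if $\xi$ is drawn with probability $|\hat u(\xi)|^2$, then $\sin^2(\xi/2)$ has mean $x$ and variance at most $1/(4J)$. Taylor's theorem gives $\mu\le C(\omega)+B/J$.

Write $v=|C'(\omega)|$. If $v\le\nu$, then $\rho>\mu$ and Lemma 2 applies with $\beta=0$. Assume from now on that $v>\nu$.

Write $u=u^++u^-$, where $u^+=e_\omega\mathbf 1_{[0,J)}$ and $u^-=e_{-\omega}\mathbf 1_{[-J,0)}$. Let $|\tau|\le\sqrt J$, and let $k$ be an integer nearest to $\tau C'(\omega)$. We have $|C'|,|C''|\le B$, so $|k|\le J/2$ for large $J$. For real $y$,
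$$|\tau C(\omega+y)-\tau C(\omega)-ky|\le\tfrac12|y|+\tfrac12B|\tau|y^2 .$$
Put $\Lambda=1+\sqrt{B|\tau|}$. Using $\min\{2,a\}\le\sqrt{2a}$ for the quadratic term, we get
$$\big|e^{i\tau C(\omega+y)}-e^{i(\tau C(\omega)+ky)}\big|\le\min\{2,\Lambda|y|\}.$$

Applied to the coefficients $\hat u^+(\omega+y)$, the first multiplier produces $(u^+)_\tau$. The second produces a function $g^+$ that is a constant multiple of $h\mapsto u^+(h+k)$. For $y\in(\pi/J)\mathbb Z$ with $0<|y|\le\pi$, summing a geometric series gives $|\hat u^+(\omega+y)|\le\pi/(2J|y|)$. By Parseval's identity and comparison with an integral,
$$\|(u^+)_\tau-g^+\|_2^2\le\frac{\pi^2}{4J^2}\cdot\frac{2J}{\pi}\int_0^\infty\min\Big\{\frac4{y^2},\Lambda^2\Big\}\,dy=\frac{2\pi\Lambda}{J}.$$
Since $C'(-\omega)=-C'(\omega)$, the same bound holds for $(u^-)_\tau$ and a constant multiple $g^-$ of $h\mapsto u^-(h-k)$.

The supports of $g^+$ and $g^-$ are the arcs $[-k,J-k)$ and $[k-J,k)$. Together they miss a set $Z$ of $2|k|$ points. Therefore
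$$\big\|1-|u_\tau|\big\|_2\ge\|\mathbf 1_Z\|_2-\|u_\tau\mathbf 1_Z\|_2\ge\sqrt{\frac{|k|}J}-\sqrt{\frac{8\pi\Lambda}J}.$$
Here $|k|\ge v|\tau|-1/2$ and $v>\nu$, while $\Lambda$ grows only as $\sqrt{|\tau|}$. So there is $\tau_0>1$, depending only on $B$ and $\nu$, such that the right side is at least $\sqrt{v|\tau|/(2J)}$ for $|\tau|\ge\tau_0$.

The square of the left side is $2-2\|u_\tau\|_1$. Thus $\|u_\tau\|_1\le e^{-v|\tau|/(4J)}$ for $\tau_0\le|\tau|\le\sqrt J$. Hölder's inequality gives
$$\|u_\tau\|_p\le\|u_\tau\|_1^{2/p-1}\|u_\tau\|_2^{2-2/p}\le e^{-\beta|\tau|},\qquad\beta=\Big(\frac2p-1\Big)\frac v{4J}.$$
For $J\ge\tau_0^4$ we have $(2\beta/\pi)\ln(\sqrt J/\tau_0)\ge\Delta v$. Lemma 2 with $\tau_1=\sqrt J$ completes the proof. ∎

### 3.3. Iterating the Fold

Adding folded copies of a height function gives a new height function. Its cost is governed by the rates computed above.

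**Lemma 4** *Let $C$ be attainable and let $\tilde C$ be a cost. Suppose that for every $\omega\in\Omega$, the function $u^{(\omega)}(h)=e^{i\omega|h|}$ admits rate $\tilde C(\omega)$ with respect to $C$. Then $\tilde C$ is attainable.*

**Proof:** Given $\epsilon>0$, choose $N$ and, for each $\omega$, a combination $Y_\omega$ of words of cost at most $\tilde C(\omega)N$, such that the errors $E_\omega=(u^{(\omega)})^{\otimes N}-Y_\omega$ satisfy $\sum_\omega\|E_\omega\|_p^p\le(\epsilon/2)^p$. Then take $K$, $H$ and $P_\xi$ that attain $C$ with an error $\epsilon'$ to be chosen below.

Let $z^1,\dots,z^N$ be independent uniform points of $\{\pm1\}^K$. If $R\in G^N$ is uniform and independent of them, then $(H(z^j)+R_j)_{j\le N}$ is uniform on $G^N$. We can therefore fix $R$ so that
$$\sum_\omega\mathbb E_z\big|E_\omega\big(H(z^1)+R_1,\dots,H(z^N)+R_N\big)\big|^p\le(\epsilon/2)^p .$$
Define
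$$\tilde H(z^1,\dots,z^N)=\sum_{j=1}^N\big(|H(z^j)+R_j|-R_j\big)\pmod{2J}.$$
This is a height function on $NK$ variables. Up to a constant of modulus one, $e_\omega\circ\tilde H$ is $(u^{(\omega)})^{\otimes N}$ evaluated at $(H(z^j)+R_j)_j$. Replacing $(u^{(\omega)})^{\otimes N}$ by $Y_\omega$ changes it by at most $\epsilon/2$ in $L_p$.

In each word of $Y_\omega$, now replace every factor $e_\xi(H(z^j)+R_j)$ by $e_\xi(R_j)P_\xi(z^j)$. The result is a polynomial of degree at most $\tilde C(\omega)NK$. By independence of the blocks, each word changes by at most $(1+\epsilon')^N-1$ in $L_p$. The number $N$ and the coefficients of $Y_\omega$ do not depend on $\epsilon'$. For small $\epsilon'$ the total change is therefore at most $\epsilon/2$. ∎

**Proof of Theorem 1:** We follow the family of profiles
$$F_t(x)=\frac{x}{x+e^t(1-x)},\qquad\text{which satisfies}\qquad\partial_tF_t=-x(1-x)F_t'(x).$$
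Let $\delta_1=\delta/3$. Choose $T>0$ with $F_T(1/2)\le\delta_1/2$, and put $\nu=\delta_1/(4T+6)$. Let $B\ge1$ bound $|F_t'|$, $|F_t''|$ and $|\partial_t^2F_t|$ for $x\in[0,1]$ and $t\in[0,T+1]$. Choose an even $J\ge J_0(B,\nu)$ so large that
$$\Delta\le1\qquad\text{and}\qquad B/J+B\Delta^2<\nu\Delta .$$
This is possible because $\Delta\to0$ and $J\Delta\to\infty$. Define
$$C_t(\omega)=F_t\big(\sin^2(\omega/2)\big)+(1+2t)\nu .$$

The cost $C_0$ is attainable. Indeed, let $H$ count the negative coordinates modulo $2J$. Then
$$e_\omega\circ H=\prod_{j=1}^K\Big(\frac{1+e^{i\omega}}2+\frac{1-e^{i\omega}}2z_j\Big).$$
The squared Fourier mass of this function is distributed over degrees as a binomial variable with parameters $K$ and $\sin^2(\omega/2)$. By Chebyshev's inequality, the mass above degree $C_0(\omega)K$ is at most $1/(4\nu^2K)$, which tends to zero.

Suppose that $C_t$ is attainable and $t\le T$. With $x=\sin^2(\omega/2)$ we have
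$$|C_t'(\omega)|=\sqrt{x(1-x)}\,|F_t'(x)|\ge|\partial_tF_t(x)| .$$
Consequently,
$$C_{t+\Delta}(\omega)\ge C_t(\omega)-\Delta|C_t'(\omega)|-B\Delta^2+2\nu\Delta>C_t(\omega)+\frac BJ-\Delta\big(|C_t'(\omega)|-\nu\big).$$
By Lemmas 3 and 4, $C_{t+\Delta}$ is attainable. After finitely many steps we reach an attainable $C_t$ with $T\le t\le T+1$. Since $J$ is even, $\pi/2\in\Omega$, and $C_t(\pi/2)\le\delta_1/2+(2T+3)\nu=\delta_1$.

It remains to make the error exponentially small. Apply attainability with $\epsilon=8^{-1/\delta_1}$. We get a block length $K_*$ and a function $f=i^H$ on $K_*$ variables with $f^2=\chi$. It decomposes as $f=P_*+E$, where $\deg P_*\le\delta_1K_*$, $\|E\|_p\le\epsilon$ and $\|P_*\|_p\le2$.

Split $K$ variables into $N=\lfloor K/K_*\rfloor$ blocks and a remainder. Let $g$ be $f^{\otimes N}$ times $i^{H_0}$, where $H_0$ counts the negative coordinates of the remainder. Then $g^2=\chi$. Expand $(P_*+E)^{\otimes N}$ and discard the terms with more than $\delta_1N$ factors $E$. The discarded terms have total norm at most $4^N\epsilon^{\delta_1N}=2^{-N}$. The resulting approximation of $g$ has degree at most $2\delta_1K+K_*$, which is at most $\delta K$ for large $K$.

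Let $P$ be the real part of this approximation. Since $|\operatorname{Re}g|$ is the indicator of $\chi=+1$, the conditional $L_p$ norm of $P$ is at least $1-2^{1-N}$ on even points and at most $2^{1-N}$ on odd points. Rescaling $P$ gives the theorem with $c=1/(2K_*)$. ∎

## 4. Analysis of the Online Setting

We consider two ranges of parameters.

- **(A)** The margin $\Gamma>1$ and the noise $\eta\in(0,1/2)$ are constants, and $K_0\le K\le(\log r)^{O(1)}$ for a sufficiently large constant $K_0$.
- **(B)** The margin is $\Gamma(n)=2^{o(\sqrt{\log n})}$, the noise is $\eta=r^{-\gamma}$ for a constant $\gamma>0$, and $K=\lceil\log r\rceil$.

The constant $K_0$ may depend on the other constants, including the exponent $a$ of the learner.

**Theorem 5** *Let $1\le p<2$ and $\alpha>0$, and let $\Gamma,\eta,K$ be in range (A) or (B). If there is an efficient online learner for margin $\Gamma$, then there is an $\eta$-refuter for $K$-XOR formulas with $\lceil r^{\alpha K}\rceil$ constraints. In particular, the Assumption rules out efficient online learning at every constant margin, and its low-noise form does so at every margin $2^{o(\sqrt{\log n})}$.*

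We need two lemmas. The first represents a parity constraint as a distance. Fix $\delta$, take $c$ and a large $K$ as in Thm. 1, and let
$$n_0=\sum_{d\le\delta K}\binom Kd r^d .$$

**Lemma 6** *There is a map $\phi:[r]^K\times\{\pm1\}\to\{-1,0,1\}^{n_0}$, computable in time polynomial in $n_0$, with the following property. For every $\mathbf s=(s^1,\dots,s^K)$ with $s^j\in\{\pm1\}^r$, there is a matrix $W_{\mathbf s}$ whose columns have $\ell_p$ norm at most one, such that*
$$\|W_{\mathbf s}\phi(\mathbf i,\sigma)\|_p^p\ \begin{cases}=1&\text{if }\sigma\prod_js^j_{i_j}=+1,\\[2pt]\le2^{-cK}&\text{otherwise.}\end{cases}$$

**Proof:** Index the coordinates by pairs $(S,I)$ with $S\subseteq[K]$, $|S|\le\delta K$ and $I\in[r]^S$. Coordinate $(S,I)$ of $\phi(\mathbf i,\sigma)$ is zero unless $I$ is the restriction of $\mathbf i$ to $S$. In that case it is $\sigma$ if $1\in S$, and $1$ otherwise.

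Let $P$ be the polynomial of Thm. 1, with coefficients $\hat P(S)$. Index the rows of $W_{\mathbf s}$ by the points $q\in\{\pm1\}^K$ with $\chi(q)=1$. The entry in row $q$ and column $(S,I)$ is
$$2^{-(K-1)/p}\,\hat P(S)\prod_{j\in S}q_js^j_{I_j}.$$
This column has norm $|\hat P(S)|\le\|P\|_p\le1$.

Coordinate $q$ of $W_{\mathbf s}\phi(\mathbf i,\sigma)$ is $2^{-(K-1)/p}P(z)$, where $z_1=\sigma q_1s^1_{i_1}$ and $z_j=q_js^j_{i_j}$ for $j>1$. As $q$ varies, $z$ runs once over all points of parity $\sigma\prod_js^j_{i_j}$. The claim follows from Thm. 1. ∎

The second lemma turns a formula into examples, using the procedure in Fig. 1. Each example combines many constraints, so violated constraints change its length but are very unlikely to make its label inconsistent. The procedure does not need to know $P$.

> **Input:** a formula on $r$ variables; constants $\delta$ and $t$
>
> 1. Draw $y\in\{\pm1\}$ uniformly.
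> 2. Draw $r$ constraints $(\mathbf i^1,b_1),\dots,(\mathbf i^r,b_r)$ from the formula, uniformly and with replacement.
> 3. Let $\mathbf v_0$ be the concatenation of $\phi(\mathbf i^1,-yb_1),\dots,\phi(\mathbf i^r,-yb_r)$.
> 4. Output $\mathbf v=\mathbf v_0^{\otimes t}$ with label $y$.

*Figure 1. Generating one example in dimension $n=(rn_0)^t$.*

**Lemma 7** *In the setting of Thm. 5, fix an integer $L\ge1$, on which $K_0$ may depend. There are constants $\delta,t$ such that $n^L$ independent runs of Fig. 1 take time polynomial in the size of the formula and satisfy the following.*

1. *For every $\eta$-satisfiable formula there is an admissible $W$ such that, with probability $1-o(1)$, all examples are consistent with $W$ at margin $\Gamma(n)$.*
2. *For a random formula, conditioned on an event of probability $1-o(1)$, the labels are independent uniform signs that are independent of the pairs.*

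**Proof:** In range (A), choose $\eta_1\in(\eta,1/2)$ and an integer $t$ with $((1-\eta_1)/\eta_1)^{t/p}\ge\Gamma$. In range (B), let $t=1$. Choose $\delta\in(0,1]$ with $3t\delta(2L+3)\le\alpha$.

For large $r$ and $K\ge1/\delta$ we have $rn_0\le r2^Kr^{\delta K}\le r^{3\delta K}$. Hence
$$r\le n\le r^{3t\delta K},\qquad n^{2L+3}\le m .\tag{4}$$
This gives the bound on the running time.

Put $\eta'=\eta+r^{-1/4}$. For large $r$ we have
$$\Big(\frac{1-\eta'}{\eta'+2^{-cK}}\Big)^{t/p}\ge\Gamma(n).\tag{5}$$
In range (A) this holds because $\eta'+2^{-cK}\le\eta_1$ once $K_0$ and $r$ are large. In range (B) the left side is at least a fixed positive power of $r$. Eq. (4) gives $\log n=O(\log^2r)$, so the right side is $r^{o(1)}$.

Suppose that $s$ violates at most an $\eta$ fraction of the constraints. Let $W_0$ be block diagonal with $r$ copies of $r^{-1/p}W_{(s,\dots,s)}$. By Hoeffding's inequality, except with probability $e^{-2\sqrt r}$, at most an $\eta'$ fraction of the constraints drawn in one run are violated. A satisfied constraint has $-yb\prod_js_{i_j}=-y$. So Lemma 6 gives
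$$y=+1\ \Rightarrow\ \|W_0\mathbf v_0\|_p^p\le\eta'+2^{-cK},\qquad y=-1\ \Rightarrow\ \|W_0\mathbf v_0\|_p^p\ge1-\eta' .$$

Let $W=\Gamma(n)(1-\eta')^{-t/p}W_0^{\otimes t}$. The $\ell_p$ norm is multiplicative under tensor products, so Eq. (5) shows that the example is consistent with $W$. The columns of $W$ have norm at most $\Gamma(n)((1-\eta')r)^{-t/p}\le n$. Since $\log n\le(\log r)^{O(1)}$, we have $n^Le^{-2\sqrt r}=o(1)$. This proves the first claim.

For the second claim, the runs draw at most $n^{L+1}$ positions from a list of $m$ constraints. By Eq. (4), these positions are distinct with probability at least $1-1/n$. Condition on distinct positions and on the variables occurring in all constraints. The drawn signs $b$ are then independent and uniform. Hence the signs $-yb$, which determine the pairs, are independent of the labels. ∎

**Proof of Theorem 5:** Let $n^a$ bound the expected number of mistakes. Generate $T=n^{a+1}$ examples by Lemma 7 and run the learner on them, making an arbitrary prediction whenever it exceeds its time bound. Answer "non-random" if and only if there are at most $T/4$ mistakes.

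If the formula is $\eta$-satisfiable, the sequence is consistent with probability $1-o(1)$. On a consistent sequence, Markov's inequality bounds the probability of more than $T/4$ mistakes by $4/n$.

If the formula is random, then, conditioned on an event of probability $1-o(1)$, the number of mistakes is binomial with parameters $T$ and $1/2$. It exceeds $T/4$ with probability $1-o(1)$. ∎

The theorem also applies to constant $K$. An efficient learner for one constant margin would refute random $K$-XOR with $r^{\alpha K}$ constraints, for every $\alpha>0$ and all large enough $K$. Note also that the reduction observes only the predictions of the learner. The bound therefore covers neural networks and any other efficiently evaluated hypotheses.

## 5. Bounds for Kernels and Statistical Queries

In Sec. 4 the margin is limited by the noise in the formula. For restricted learners no noise is needed, and we can use the full exponential gap of Thm. 1.

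**Theorem 8** *For every $1\le p<2$ and $a\ge1$ there is $\gamma>0$ such that the following holds for all large $n$. There are a distribution over pairs and $M\ge n^a$ admissible matrices, each of which labels every pair in the support at margin $n^\gamma$. The $M$ label functions are orthonormal under this distribution.*

**Proof:** Choose $\delta$ with $(2e/\delta)^\delta\le2^{1/(2a)}$. Apply Lemma 6 with $r=2$ and $K=\lceil a\log n\rceil$. Then $n_0\le(2e/\delta)^{\delta K}\le n$, and we pad with zeros to dimension $n$.

Draw $\mathbf v=\phi(\mathbf i,-1)$ with $\mathbf i$ uniform in $\{1,2\}^K$. Let $\gamma=\min\{1,ca/p\}$. Take the $M=2^K$ admissible matrices $n^\gamma W_{\mathbf s}$ in which each $s^j$ is $(1,1)$ or $(1,-1)$. Since $n^\gamma2^{-cK/p}\le1$, the label $y_{\mathbf s}=\prod_js^j_{i_j}$ is consistent with $n^\gamma W_{\mathbf s}$ at margin $n^\gamma$. These labels are the $2^K$ characters of the cube $\{1,2\}^K$, so they are orthonormal. ∎

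Two standard consequences follow. First, a statistical query algorithm whose queries have tolerance at least $M^{-1/3}$ needs $\Omega(M^{1/3})$ queries to learn $M$ orthonormal label functions to error below $1/4$ (Blum et al., 1994).

Second, let $\Psi$ map pairs into any Hilbert space, with $\|\Psi\|^2\le R$. Suppose that each label function has a separator $\mathbf w_{\mathbf s}$ with $y_{\mathbf s}\langle\mathbf w_{\mathbf s},\Psi\rangle\ge1$ on the support. Taking expectations gives $\|\mathbf w_{\mathbf s}\|\,\|\mathbb E[y_{\mathbf s}\Psi]\|\ge1$. By Bessel's inequality, $\sum_{\mathbf s}\|\mathbb E[y_{\mathbf s}\Psi]\|^2\le R$. Hence
$$R\,\|\mathbf w_{\mathbf s}\|^2\ge M\qquad\text{for some }\mathbf s .$$
The mistake bound of kernel POLA, started at threshold zero, has exactly this form with $\mathbf w_{\mathbf s}=(A^\star,b^\star)$.

Since $a$ is arbitrary, both lower bounds are superpolynomial at every margin $n^{o(1)}$. In particular, no choice of kernel makes the bound of POLA polynomial at such margins.

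## 6. Hardness in Batch Settings

A batch learner receives $n^a$ independent examples from an unknown distribution, together with one more unlabeled pair from that distribution. We call it *efficient* for margin $\Gamma$ if it runs in polynomial time and predicts the missing label with probability at least $1/2+n^{-a}$. This is required whenever all examples in the support are consistent with one admissible matrix. The requirement is weaker than PAC learning.

**Theorem 9** *Thm. 5 also holds for efficient batch learners.*

**Proof:** Apply Lemma 7 with $L=3a+2$, and form $n^{2a+1}$ disjoint groups of $n^a+1$ examples. In each group, run the learner independently to predict the last label from the other examples. Answer "non-random" if and only if the fraction of correct predictions is at least $1/2+n^{-a}/2$.

Suppose that the formula is $\eta$-satisfiable. Conditioned on all examples being consistent with $W$, they remain independent and identically distributed. The predictions are then correct independently, each with probability at least $1/2+n^{-a}$. For a random formula, under the conditioning of Lemma 7, they are correct independently with probability $1/2$. In both cases Hoeffding's inequality bounds the probability of a wrong answer by $e^{-n/2}+o(1)$. ∎

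## 7. Learning with Unlimited Time

Finally, we verify that the lower bounds are not caused by a lack of information. The argument combines the stable sketches of Indyk (2006) with the Winnow algorithm of Littlestone (1988).

**Theorem 10** *For fixed $1\le p\le2$ and every $0<\epsilon\le1$, there is an online learner, with no bound on its running time, that makes $O(\epsilon^{-2}n\log(n/\epsilon))$ mistakes on every sequence consistent with an admissible matrix at margin $1+\epsilon$.*

**Proof:** Let $\boldsymbol\xi$ have independent standard symmetric $p$-stable coordinates, and let $\mathbf w=W^t\boldsymbol\xi$. Then $\mathbf w\cdot\mathbf v$ is distributed as $\|W\mathbf v\|_p\,\xi_1$. Let $F$ be the distribution function of $|\xi_1|$.

Round each coordinate of $\mathbf w$ to the nearest multiple of $\epsilon/(2n)$. This changes $\mathbf w\cdot\mathbf v$ by at most $\epsilon/4$. View the rounded vector $\tilde{\mathbf w}$ as an expert that votes "similar" when $|\tilde{\mathbf w}\cdot\mathbf v|\le1+\epsilon/4$. A similar pair receives this vote with probability at least $F(1)$. A dissimilar pair receives it with probability at most
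$$F\Big(\frac{1+\epsilon/2}{1+\epsilon}\Big)\le F(1)-c_p\epsilon ,$$
where $c_p>0$ because the stable density is continuous and positive.

By admissibility, $\Pr[\|\mathbf w\|_\infty>\lambda]=O(n^2/\lambda)$. Replace $\mathbf w$ by zero on this event, choosing $\lambda=O(n^2/\epsilon)$ so that the event has probability at most $c_p\epsilon/4$. The experts now lie in a fixed set of size $N=(n/\epsilon)^{O(n)}$.

For each expert, take as a feature the indicator of its vote minus $F(1)-c_p\epsilon/2$. A convex combination of these features separates the examples with additive margin $\mu=c_p\epsilon/4$. For $N$ features in $[-1,1]$ with such a separator, normalized Winnow makes at most $2\mu^{-2}\ln N$ mistakes (Mohri et al., 2018). ∎

Our lower bounds are asymptotic, and the constants in Thm. 1 are very large. They do not address $p>2$, where the gain in Lemma 3 is absent. For general polynomial-time learners, margins between $2^{\Omega(\sqrt{\log n})}$ and $n^{1/p-1/2}$ remain open.
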